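\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}

\title{Tuning gradient-boosted trees:\\ universality, hardness and optimal sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-boosted trees are among the most accurate models for tabular data, provided that their hyperparameters are tuned. Balcan and Sharma bounded the number of datasets needed to tune tree-based learners, and left open both lower bounds and the possibility of polynomial-time tuning. We settle both questions for gradient boosting. Our main theorem shows that the error of boosted stumps, as a function of the learning rate or the regularization strength, can trace the truth table of any Boolean circuit, using a number of stumps linear in the size of the circuit. It is therefore NP-hard to tell whether one hyperparameter can achieve error $\epsilon$ or must incur error $\frac12-\epsilon$, even on a single dataset with binary entries. Under the Strong Exponential Time Hypothesis, exhaustive grid search is essentially optimal. For trees with five splits, tuning the learning rate stays hard when every training label receives independent noise as large as the labels themselves. We also show that tuning $K$ trees of depth $d$ over $|\cF|\ge(Kd)^2$ node functions has sample complexity $\Theta(Kd\log|\cF|/\epsilon^2)$. Finally, reweighting the rows by the Bayesian bootstrap makes the regularization strength tunable in polynomial time from logarithmically many datasets.
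\end{abstract}

\section{Introduction}

Gradient boosting \cite{Fri01}, as implemented in XGBoost \cite{CG16} and related libraries, is a leading method for prediction from tabular data \cite{GOV22}. Its accuracy depends on a few real numbers, notably the learning rate $\eta$ and the regularization strength $\lambda$. These are usually chosen by grid search, random search or Bayesian optimization \cite{KS26}. All three treat training as a black box, although boosting is a short and explicit procedure. Can one exploit its structure to find a provably good hyperparameter efficiently?

Balcan and Sharma \cite{BS24} posed the tuning of tree-based learners as a learning problem. The tuner sees datasets drawn from an unknown distribution and must return a hyperparameter that is nearly optimal for that distribution. For $K$ boosted trees with $t$ splits each, chosen from a class $\cF$, they showed that $O(tK\log(tK|\cF|)/\epsilon^2)$ datasets suffice to tune $\lambda$. Their paper closes by asking for lower bounds on sample complexity, and for either efficient tuning algorithms or hardness results.

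There are reasons to expect that boosting is much easier to tune than this bound suggests. Only one number is being chosen. Each round with the squared loss shrinks the residual, and a fixed tree never amplifies a perturbation of it. Even if pathological datasets exist, one might expect a little label noise to destroy them.

We show that these expectations are wrong. Greedy split selection can read the digits of its own hyperparameter one after another, store them in the residuals, and run an arbitrary computation on them.

\subsection{Our contributions}

\begin{itemize}[leftmargin=*]
\item We prove a universality theorem for boosted stumps (Theorem \ref{thm:universal}). For any circuit $C$ there is a polynomial-size dataset, with binary features and labels, on which the error is at most $\epsilon$ if $C$ accepts the leading binary digits of the rescaled step size, and at least $\frac12-\epsilon$ otherwise. So it is NP-hard to tune well enough to beat random guessing, even when near-perfect accuracy is attainable, and grid search is optimal in a fine-grained sense (Corollary \ref{cor:hard}). With example weights, the hardness extends to the logistic loss.

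\item We show that smoothing the labels does not help (Theorem \ref{thm:noise}). Tuning $\eta$ remains hard after independent noise of unit variance is added to labels in $[-1,1]$. The proof embeds a chaotic interval map in the residuals, and this map generates every bit string regardless of the noise.

\item We determine the sample complexity up to constant factors when $|\cF|\ge(Kd)^2$ (Theorem \ref{thm:sample}). It is governed by the depth $d$ of the trees and not by their size $t$. The bound of \cite{BS24} is thus tight when depth is unrestricted. For the usual depth-wise growth, its factor $t=2^d-1$ can be replaced by $d$.

\item We identify a standard randomization that removes both obstacles for $\lambda$ (Theorem \ref{thm:bootstrap}). Under the Bayesian bootstrap the expected loss is $\frac12\sqrt{nK}$-Lipschitz in $\ln\lambda$ on every dataset with $n$ rows.
\end{itemize}

\subsection{Related work}

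{\it Data-driven algorithm design}. The statistical framework is due to Gupta and Roughgarden \cite{GR16}; see \cite{Bal20} for a survey. One-parameter families can have large pseudo-dimension, as shown for linkage clustering in \cite{BNVW17}. Recent lower bounds for general piecewise polynomial tuning problems \cite{NN26} use objectives designed for the purpose. To our knowledge, no lower bound was known for tuning boosted trees, and the best upper bound was that of \cite{BS24}.

{\it Computational complexity of tuning}. The closest work is by Sharma \cite{Sha26}, who proves NP-hardness of tuning one scalar in the Lasso, in linkage clustering, and in gradient descent on discontinuous objectives. As in those reductions, we let a real parameter encode an assignment. The Lasso and linkage reductions rely on input numbers of exponential precision, and for both problems \cite{Sha26} shows that random perturbation of the input leaves only polynomially many behaviors in expectation. That paper also gives reductions that survive perturbation, for instance for cutting planes with a growing number of parameters. For a single parameter of boosting, we obtain hardness on binary data with a gap approaching $\frac12$, and hardness under label noise of constant size.

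{\it Computation inside iterative algorithms}. The simplex method \cite{DS15} and online gradient descent \cite{CRW19} can be made to solve hard problems during exponentially long runs. Our runs are short, and the search space lies in the hyperparameter. The connection between least-squares boosting and matching pursuit \cite{MZ93} is classical \cite{Fri01}, and chaotic behavior of renormalized matching pursuit was observed in \cite{DMA97}. We borrow bit extraction and the layer-by-layer counting of sign patterns from the theory of neural networks \cite{BMM98}, where iterating the tent map is also a familiar device \cite{Tel16}.

\section{Preliminaries and definitions}

A training set $D$ consists of $n$ rows $(x_i,y_i)$ with real labels. Trees split on a finite class $\cF$ of Boolean node functions, with $|\cF|\ge2$. In our constructions $x$ is a binary vector and $\cF$ is the set of its coordinates, which we call {\it features}.

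We study the exact greedy algorithm of \cite{CG16} in exact arithmetic, with the squared loss unless stated otherwise. Its hyperparameters are $\eta\in(0,1]$ and $\lambda\ge0$. It starts from $\phi_0=0$. In round $k=1,\dots,K$ it forms the residuals $r_i=y_i-\phi_{k-1}(x_i)$. Write $G(S)=\sum_{i\in S}r_i$. The {\it gain} of splitting a set $S$ of rows into nonempty parts $S_0,S_1$ is
\[
\frac{G(S_0)^2}{|S_0|+\lambda}+\frac{G(S_1)^2}{|S_1|+\lambda}-\frac{G(S)^2}{|S|+\lambda}.
\]
Starting from one leaf, the algorithm repeatedly performs the split of largest gain, over all $f\in\cF$ and all leaves of depth less than $d$. Ties are broken in any fixed order. It stops after $t$ splits, or when no split has positive gain. Leaf $S$ receives the value $\eta G(S)/(|S|+\lambda)$, and the tree is added to $\phi_{k-1}$ to give $\phi_k$.

We may assume $d\le t\le 2^d-1$. The case $d=t$ is the size-limited model of \cite{BS24}, the case $t=2^d-1$ is depth-wise growth, and $t=d=1$ gives stumps.

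A problem instance is a training set $D$ together with an evaluation set $V$. Its loss is
\[
L(\eta,\lambda)=\frac1{|V|}\sum_{(x,y)\in V}\I[y\,\phi_K(x)\le0].
\]
This covers both validation error and training error ($V=D$). A tuner receives $N$ independent instances from a distribution $\cD$. With probability $1-\delta$ it must output hyperparameters whose expected loss is within $\epsilon$ of the infimum. The {\it sample complexity} is the least $N$ for which some tuner does this for every $\cD$.

\subsection{Learning theory background}

We use two standard results.

\begin{lemma}[\cite{War68,GJ95}]\label{lem:warren}
Any $p\ge2$ polynomials of degree at most $\Delta$ in two real variables realize at most $(4e\Delta p)^2$ sign patterns in $\{-,0,+\}^p$.
\end{lemma}

\begin{theorem}[\cite{AB99,DL01}]\label{thm:vc}
Consider a class of binary functions with VC dimension $v\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
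\item On $N$ independent samples, the largest deviation between empirical and true means over the class has expectation $O(\sqrt{v/N})$.
\item For $\epsilon,\delta<1/64$, agnostically learning the class to excess error $\epsilon$ with probability $1-\delta$ requires $\Omega((v+\log\frac1\delta)/\epsilon^2)$ examples.
\end{enumerate}
\end{theorem}

\section{Tuning boosted stumps}

In this section we show that the error curve of boosted stumps can be programmed. The size $|C|$ of a circuit counts its inputs and its fan-in-two gates, and the last gate is the output. We identify an integer $0\le j<2^m$ with its binary digits $j_1\dots j_m$.

\subsection{A universality theorem}

\begin{theorem}\label{thm:universal}
Fix rationals $0<\epsilon<\frac14$ and $0<s_0<s_1\le1$. Given a circuit $C$ with $m$ inputs, one can construct in polynomial time a number $K=O(|C|)$ and a dataset $D$, with $n$ rows, $O(|C|)$ binary features and labels $\pm1$, with the following property. Boost $K$ stumps on $D$, let $V=D$, and put
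\[
s=\frac{\eta n}{n+2\lambda}.
\]
Cut $[s_0,s_1]$ into $2^m$ equal intervals, with interiors $I_0,\dots,I_{2^m-1}$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s\in I_j$ and $C(j)=1$, then $L(\eta,\lambda)\le\epsilon$.
\item If $s\in I_j$ and $C(j)=0$, then $L(\eta,\lambda)\ge\frac12-\epsilon$.
\item If $C$ is unsatisfiable, then $L(\eta,\lambda)\ge\frac12-\epsilon$ for all $\eta\in(0,1]$ and all $\lambda\ge0$.
\end{enumerate}
The same holds if every row of $D$ is repeated equally often.
\end{theorem}

\noindent The features are grouped into units, and boosting visits one unit per round. A choice between the two features of a unit records a bit. It also passes on the larger of two real numbers exactly, which lets us iterate the tent map on $s$ although the data has low precision.

\begin{proof}
{\it Step 1: boosting on symmetric data.} Encode features by $\pm1$, and suppose that $D$ is invariant under $(x,y)\mapsto(-x,-y)$. With $\bbE$ denoting the average over rows, let $\Gamma_{fg}=\bbE[x_fx_g]$ and $c_f=\bbE[r\,x_f]$. If the current predictor is linear in $x$, then the residuals sum to zero. Each feature $f$ then splits the rows into two halves with residual sums $\pm nc_f/2$. So the round selects a feature $f$ maximizing $|c_f|$ and adds $sc_fx_f$ to the predictor, which remains linear. The correlations change by
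\begin{equation}\label{eq:update}
c_g\leftarrow c_g-s\,\Gamma_{fg}\,c_f\qquad\text{for all }g.
\end{equation}
We first prescribe $\Gamma$ and the initial vector $c$, and we realize them by a dataset in Step 5.

\medskip\noindent{\it Step 2: the features.} Write $C$ with NAND gates, and prepend $O(m)$ gates that recover $j$ from its Gray code $(j_k\oplus j_{k-1})_{k\le m}$, where $j_0=0$. There are $J=O(|C|)$ {\it units}. In order, they are a constant unit, units $P_1,Q_1,\dots,P_m,Q_m$, and one unit per gate in topological order. The constant unit has a single feature $o$, and each $Q_k$ has a single feature. Every other unit has two features, numbered $0$ and $1$.

Let $a$ and $b$ be the least powers of two with $a^2\ge6J/\epsilon$ and $b\ge4/\epsilon$. Put $R=a^2b$ and $K=J+R$. Add $R$ {\it output} features and $K$ {\it idle} features, and let $M$ be the total number of features. Set
\[
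A=\lceil4/s_0\rceil,\qquad \kappa=\frac{\epsilon}{(M+1)^2},\qquad \zeta=\frac{\kappa}{40K^2A},\qquad \ell_i=1-5\zeta(i-1),\qquad \ell=\ell_{J+1}.
\]
Note that $\ell-\zeta\ge1-6K\zeta\ge0.9$. We call $c_f/\kappa$ the {\it value} of $f$.

Each feature $f$ of unit $i$ has a bias $\beta_f$ and weights $w_{fg}$ on features $g$ of earlier units, specified below. Its initial value is $\ell_i+\zeta\beta_f$, and $\Gamma_{fg}=\Gamma_{gf}=-\zeta w_{fg}$. Two features of the same unit have correlation $\kappa$. Idle features start at value $\ell$. Output features start at $\ell-\zeta$ and have correlation $-\zeta A$ with feature $1$ of unit $J$. All other off-diagonal entries of $\Gamma$ are zero.

Suppose that the first $h$ rounds select features $f_1,\dots,f_h$ from units $1,\dots,h$, with values $v_1,\dots,v_h$ when selected. By \eqref{eq:update}, a feature $f$ of unit $i>h$ then has value
\begin{equation}\label{eq:input}
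\ell_i+\zeta z_f,\qquad z_f=\beta_f+s\sum_{k\le h}w_{ff_k}v_k .
\end{equation}
When $h=i-1$ we call $z_f$ the {\it input} of $f$. We write $z(U)$ for the input of the feature selected from unit $U$.

Unspecified biases and weights are zero, so $v_1=1$. A feature can {\it read} an earlier unit $U$, of index $k$, with coefficient $w$. To do so it puts weight $w$ on each feature of $U$ and adds $-w\ell_k$ to its weight on $o$. This contributes exactly $sw(v_k-\ell_k)=s\zeta w\,z(U)$ to its input. Let $\Delta=s_1-s_0$. In the list below, upper signs refer to feature $1$.
\begin{itemize}[nosep]
\item The features of $P_1$ have bias $\mp(s_0+s_1)/2$ and weight $\pm1$ on $o$. The feature of $Q_1$ has bias $\Delta/4$.
\item The features of $P_{k+1}$ read $Q_k$ with coefficient $\pm1$ and $P_k$ with coefficient $\mp1$. The feature of $Q_{k+1}$ reads $Q_k$ with coefficient $\frac12$.
\item Feature $1$ of a gate has weight $\frac32$ on $o$. For each of its two incoming wires, it adds $-1$ to its weight on feature $1$ of the source unit. The $k$-th input of the circuit is unit $P_k$.
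\end{itemize}
All weights are at most $2\le A$ in absolute value. By inspection, if $v_1=1$ and $v_2,\dots,v_h\in[0.9,1.1]$, then $|z_f|\le2$ in \eqref{eq:input} for every feature of a later unit.

\medskip\noindent{\it Step 3: the run for $s\ge s_*:=1/(4KA)$.} We show by induction that round $i\le J$ selects a feature of unit $i$, and that all selected values lie in $[0.9,1.1]$.

Call both features of a unit {\it spent} once one of them is selected. Just before that selection their values lie in $[0.9,1]$, so just after it they lie in $[0,1-0.9s\kappa]$. Each later selection of an unspent feature changes them by at most $1.1s\zeta A$. These changes total at most $0.1s\kappa$. Since $0.8s_*\kappa=8K\zeta$, spent features always have absolute value at most $1-8K\zeta\le\ell-\zeta$.

In round $i\le J$ the features of unit $i$ have value at least $\ell_i-2\zeta$. Every other feature has absolute value at most $\ell_i-3\zeta$. This completes the induction.

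Feature $0$ of a gate has input $0$. Feature $1$ has input at most $-0.3s$ if both sources selected feature $1$, and at least $0.4s$ otherwise. So for every $s\ge s_*$ the gates correctly evaluate the circuit on the bits selected in $P_1,\dots,P_m$, whatever those bits are.

Now let $s\in I_j$. Put $u_1=(s-s_0)/\Delta$ and $u_{k+1}=1-|2u_k-1|$. The two inputs in $P_k$ are opposite and the larger one is selected. By induction, the inputs in $P_k$ and $Q_k$ are
\begin{equation}\label{eq:tent}
\pm(s\zeta/2)^{k-1}\Delta\,(u_k-\tfrac12)\qquad\text{and}\qquad(s\zeta/2)^{k-1}\Delta/4,
\end{equation}
because $2(\frac14-|u_k-\frac12|)=u_{k+1}-\frac12$. The tent map deletes the leading binary digit, and complements the remaining digits if the deleted one was $1$. Thus $u_k\ne\frac12$ for $k\le m$, and $u_k>\frac12$ exactly when $j_k\oplus j_{k-1}=1$. Hence unit $J$ selects feature $C(j)$.

Consider the last $R$ rounds. If unit $J$ selected feature $0$, the output features remain at $\ell-\zeta$, and these rounds select idle features. If it selected feature $1$ and $s\ge s_0$, the output features all rise to
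\[
v_{\rm out}=\ell-\zeta+s\zeta Av_J\in[\ell+2\zeta,\,1.1].
\]
They are mutually uncorrelated, so each is then selected exactly once, with value $v_{\rm out}$.

\medskip\noindent{\it Step 4: the run for $s<s_*$.} By \eqref{eq:update}, all absolute values stay below $(1+s)^K\le1.1$. Until an output feature is selected, each output value therefore moves by at most $1.1Ks\zeta A\le0.3\zeta$ in total. In every round some idle feature is still unused and has value $\ell$. So no output feature is ever selected.

\medskip\noindent{\it Step 5: the dataset.} Treat $y$ as one more coordinate, whose required correlation with feature $f$ is the initial $c_f$. We need a distribution on $\{\pm1\}^{M+1}$ with prescribed off-diagonal second moments $\Gamma_{fg}$. Each is at most $\kappa$ in absolute value, so $\omega:=\sum_{f<g}|\Gamma_{fg}|\le\epsilon/2$.

Let $U$ be a uniformly random row of a Sylvester--Hadamard matrix of order at most $2(M+1)$, restricted to $M+1$ columns. Its off-diagonal second moments vanish. For $\Gamma_{fg}\ne0$, obtain $U_{fg}$ from $U$ by overwriting coordinate $g$ with $\mathrm{sign}(\Gamma_{fg})$ times coordinate $f$. The only correlated pair under $U_{fg}$ is $\{f,g\}$.

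Next define a random $\xi\in\{\pm1\}^R$. With probability $b/(b+1)$ take a fixed vector with sum $a$, and otherwise take a fixed vector with sum $-ab$. Then permute the coordinates by a random invertible affine map of the field with $R$ elements. The sum of $\xi$ has mean $0$ and second moment $a^2b=R$. The affine group is $2$-transitive, so $\bbE\xi_i=0$ and $\bbE\xi_i\xi_k=0$ for $i\ne k$. Define $U_0$ by drawing independently a uniform sign $y$, the non-output features from $U$, and $\xi$, and setting the output features to $y\xi$. All off-diagonal second moments of $U_0$ vanish.

The mixture $(1-\omega)U_0+\sum_{f<g}|\Gamma_{fg}|U_{fg}$ has the required moments. Its support has polynomial size, and its probabilities have a common denominator of polynomial magnitude. It is thus the uniform distribution on a polynomial-size list of rows. Add the negation of every row to obtain $D$. This changes neither the second moments nor the error of a linear predictor.

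If no output feature is selected, then $\phi_K(x)$ is independent of $y$ under $U_0$, so $L\ge(1-\omega)/2$. Together with Steps 3 and 4, this proves (b) and (c). In case (a), under $U_0$ we have
\[
\frac{y\,\phi_K(x)}{s\kappa}=v_{\rm out}\sum_i\xi_i+y\sum_{i\le J}v_ix_{f_i}.
\]
The first term is at least $(0.9+\zeta)a$, except with probability $1/(b+1)\le\epsilon/4$. The second term has second moment at most $1.21J$. Its absolute value is therefore below $0.9a$, except with probability $1.21J/(0.81a^2)\le\epsilon/4$. Hence $L\le\omega+\epsilon/2\le\epsilon$.
\end{proof}

\subsection{Consequences for efficient tuning}

The Strong Exponential Time Hypothesis (SETH) \cite{IP01} asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $m$ variables cannot be solved in time $2^{(1-\gamma)m}\mathrm{poly}(m)$.

\begin{corollary}\label{cor:hard}
Fix $0<\epsilon<\frac14$. Consider boosted stumps on one dataset with binary features and labels, with $V=D$ and $K$ given in unary.
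\begin{enumerate}[label=(\roman*),nosep]
\item It is NP-hard to distinguish $\min L\le\epsilon$ from $\min L\ge\frac12-\epsilon$. This holds when tuning $\lambda\ge0$ for any fixed $\eta$, when tuning $\eta$ over any fixed nondegenerate subinterval of $(0,1]$ for any fixed $\lambda$, and when tuning both.
\item Let $\lambda=0$. Under SETH, for no $\gamma>0$ can these two cases be distinguished for a grid of $B$ equally spaced learning rates in time $B^{1-\gamma}\,\mathrm{poly}(n,K,|\cF|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We reduce from circuit satisfiability using (a) and (c). It suffices that every $s\in[s_0,s_1]$ be attainable. For fixed $\eta$, choose $s_1\le\eta$. For fixed $\lambda$, choose $[s_0,s_1]$ in the interior of the range of $\eta$, and repeat rows until $n/(n+2\lambda)$ is close enough to $1$. For (ii), let $C$ be a $k$-CNF formula and let the grid consist of the midpoints of the $B=2^m$ intervals $I_j$.
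\end{proof}

\noindent In particular, empirical risk minimization (ERM) is NP-hard to approximate. More samples do not help, since $\cD$ may be concentrated on one dataset.

The hardness is not specific to the squared loss. For a general loss, the algorithm of \cite{CG16} replaces $G(S)$ by the sum of negative gradients over $S$, and $|S|$ by the sum of second derivatives.

\begin{proposition}
Corollary \ref{cor:hard}(i) also holds for the logistic loss $\ln(1+e^{-y\phi})$, with rational weights on the training rows and a separate validation set.
\end{proposition}

\begin{proof}
Validate on the dataset $D$ of Theorem \ref{thm:universal}. For training, replace each row $(x,y)$ by the two rows $(x,\pm y)$ with weights $(1\pm\tau)/2$. Write $\phi=2\tau\psi$. The pair has negative gradient $\frac\tau2(y-\tanh(\tau\psi)/\tau)$ and second derivative $\frac14(1-\tanh^2(\tau\psi))$. As in Step 1, $\psi$ stays linear. Each round maximizes $|\tilde c_f|$, where $\tilde c_f=\bbE[(y-\tanh(\tau\psi)/\tau)x_f]$, and adds to $\psi$ the function
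\[
\frac{\eta\,\tilde c_f\,x_f}{1-\bbE\tanh^2(\tau\psi)+8\lambda/n}.
\]
If $\tau\le3^{-K}/2$, induction gives $1+|\psi|\le3^k$ after $k$ rounds. Compare this run with a squared-loss run that has regularizer $4\lambda$ and is forced to select the same features. By induction, their predictors and correlations differ by at most $\tau^22^{O(K)}$, uniformly in $\eta$ and $\lambda$.

Every comparison of values needed for part (c) has slack at least $0.3s_*\zeta$, and that argument allows either choice in each $P_k$. At the midpoint of $I_j$, the comparisons in \eqref{eq:tent} have slack at least $(s_0\zeta/4)^{m+1}\Delta$. The final estimate for part (a) has slack $\zeta a$. So (c), and (a) at midpoints, persist for some $\tau=2^{-\mathrm{poly}(|C|)}$. This is all that the reduction uses.
\end{proof}

\section{Tuning with noisy labels}

The construction above depends on exact cancellations. Smoothed analysis \cite{ST04} often rules out such examples, as it does for the Lasso and for linkage clustering \cite{Sha26}. For boosting, we now show that hardness survives even very large perturbations of the labels.

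\begin{theorem}\label{thm:noise}
Let $\lambda=0$ and $t=d=5$. Given a circuit $C$, one can construct in polynomial time a number $K=O(|C|)$, a training set with binary features and labels in $[-1,1]$, and one validation point, with the following property. Add to each training label independent noise of mean zero and variance at most $1$. Then, with probability at least $0.99$,
\[
\min_{\eta\in[1/4,\,1/2]}L(\eta,0)=\begin{cases}0&\text{if $C$ is satisfiable,}\\1&\text{otherwise.}\end{cases}
\]
\end{theorem}

\begin{proof}
We build the data from {\it cells}, which are groups of rows with identical features. We describe a feature by the set of cells on which it equals $1$. The run depends only on the sizes and mean labels of the cells, and the residual of a cell will mean its average residual.

Let $W,Y,H_0$ be large integer constants, chosen in this order, and put $H=H_0K^4$ and $Z=3W+3$. Constants in $O(\cdot)$ may depend on $W$ and $Y$, but not on $H_0$. We use $O(K)$ cells with labels $O(1)$, and prove the conclusion for {\it every} perturbation of the cell means by at most $H^{-3}$. This suffices. Scaling all labels by a positive constant does not change the loss, and since $\lambda=0$, neither does repeating all rows. After polynomially many repetitions, Chebyshev's inequality makes the noise in all cell means small enough with probability $0.99$.

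\medskip\noindent{\it Step 1: the construction.} Write $C$ with NOR gates, and let it have $m$ inputs. The first $13(m+1)$ rounds form stages $0,\dots,m$. Each stage is one {\it compare} round followed by twelve {\it stretch} rounds. After these there is one {\it logic} round for each input and each gate, in topological order. A compare or stretch round consists of one {\it step}, and a logic round consists of five. Number the steps $1,\dots,J$, so that $J\le5K$, and let $\ell_i=1-i/(10J)$.

There are two {\it ballast} cells, each of size $H^3$ and label $0$. The {\it core} consists of three cells $a,b,c$ of size $WH$, with labels $\frac1{8H},-\frac1{8H},-\frac1H$. Each compare or stretch step $i$ has its own {\it block} of four cells:
\[
\begin{array}{c|cccc}
&o&p&z&\mu\\\hline
\text{size}&H&H&H&1\\
\text{label}&Z\ell_i-4Y&3Y&Y&Y
\end{array}
\]
The step has a {\it root} feature, which is the union of its block and the core. It also has the following {\it auxiliary} features, each of which contains the first ballast cell in addition to the cells listed:
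\begin{align*}
\text{compare:}&\quad\{p,z,\mu,a\},\ \{p,z,\mu,b\},\ \{p,\mu,b\},\ \{p,a\};\\
\text{stretch:}&\quad\{p,z,\mu,c\},\ \{p,a\}.
\end{align*}

Each logic step $i$ has a {\it clock} cell of size $ZH$ and label $\ell_i$, except that the last clock has label $-\ell_J$. Each of the last four steps of a logic round has a single feature, equal to its clock. The first step has two features $f^0,f^1$. Both contain the clock, together with some cells of size $1$:
\begin{itemize}[nosep]
\item For input $k\in\{1,\dots,m\}$, the feature $f^1$ contains the cell $\mu$ of the compare round of stage $k$. The feature $f^0$ contains a new cell with label $3Y/8$.
\item For a gate, each incoming wire is a new cell with label $0$, lying in $f^1$ of the gate and in $f^1$ of the source. The feature $f^0$ contains a new cell with label $-0.1$.
\end{itemize}
Finally, pad $f^0$ and $f^1$ to equal size with new cells of size $1$ and label $0$. The validation point has label $+1$. Its only nonzero features are $f^1$ of the output gate and the feature of step $J$.

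\medskip\noindent{\it Step 2: the schedule.} Fix $\eta\in[\frac14,\frac12]$. We describe the trees by induction on the round. In each tree both ballast cells lie in one leaf, which we call the {\it main} leaf. A cell outside the core leaves the main leaf in at most two rounds, and its residual stays $O(1)$. The core residuals stay $O(1/H)$.

The non-ballast rows have total absolute residual $O(KH)$. So each round increases the magnitude of the ballast residuals by $O(K/H^2)$. Hence every main leaf has value $O(K^2/H^2)$, and all main leaves together shift a residual by $O(1/H)$. Moreover, any set $S$ of cells that includes a ballast cell has $G(S)^2/|S|=O(K^4/H)=O(1)$.

Consider splitting a node that contains both ballast cells. Auxiliary features have gain $O(1)$. Any other feature cuts off a set $S$ with gain $G(S)^2/|S|+O(1)$. If the node contains the core, then a non-auxiliary feature of an unperformed step $i$ has gain $ZH\ell_i^2+O(K)$. Performing a step will multiply the residual sum of its block or clock by $1-\eta$, up to $O(K)$. Features of performed steps therefore have gain at most $\frac9{16}ZH+O(K)$. Since $\ell_i\ge0.9$ and $\ell_i-\ell_{i+1}\ge1/(50K)$, the best split of the node belongs to the next step.

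\medskip\noindent{\it Step 3: compare and stretch rounds.} The first split uses the root feature of the round. After it, every split of the main leaf has gain at most $Z^2H$. For large $Y$, this is negligible compared with the gains of the next four splits. The numerical gains below hold up to an error that is arbitrarily small for large $W,Y,H_0$.

For the second split, measure gains in units of $HY^2/W$. A feature $\{p,z,\mu,w\}$, with $w$ a core cell, has gain $16+8=24$. The features $\{p,\mu,b\}$ and $\{p,a\}$ have gain $9+\frac92$. Features of other steps cut off the core, one core cell or $\mu$, and have negligible gain. So the split is
\[
\{p,z,\mu,w\}\ \big|\ \{o,w',w''\},\qquad\text{where }\{w,w',w''\}=\{a,b,c\}.
\]
In a stretch round $w=c$. In a compare round the two candidate parts have equal size, and both have a larger mean residual than the node. Hence $w$ is {\it exactly} the one of $a,b$ with the larger residual, however small the difference.

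For the remaining splits, measure gains in units of $HY^2$. Any other root feature separates $o$ from $\{w',w''\}$ with gain $16$, while cutting off one core cell from that leaf has negligible gain. In the leaf $\{p,z,\mu,w\}$, ignoring $\mu$, the gain of cutting off $p$ is $9$. The gain of cutting off $\{p,z\}$ is $8$, and that of cutting off $z$ is $1$. So the third split removes $o$ and the fourth removes $p$. By the list of features, $\mu$ accompanies $p$ if $w=a$, and stays with $z$ otherwise.

The fifth split separates $z$ from $w$, with gain $1$. If $\mu$ is present, it stays with $z$. Indeed, for $\lambda=0$ the best split minimizes the sum of squares between cells within the children. This sum is $O(H^{-2})$ if $\mu$ joins $z$, and about $Y^2$ if $\mu$ joins $w$.

Two facts follow. First, no leaf mixes the core, the block and the other cells. The block sum is thus multiplied by $1-\eta$. The core is divided into the leaves $\{w\}$ and $\{w',w''\}$, so its sum of squared residuals does not increase. Second, a compare round records its outcome. Up to $O(1/H)$, the residual of $\mu$ becomes $(1-3\eta)Y\le Y/4$ if $w=a$, and $(1-\eta)Y\ge Y/2$ if $w=b$. We say that the stage records $0$ or $1$, respectively.

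\medskip\noindent{\it Step 4: logic rounds.} A leaf cut off by a logic step consists of one clock and $O(K)$ other rows, so splitting it gains only $O(K)$. By Step 2, each logic round therefore performs its five steps in order. The features $f^0,f^1$ have equal size, and the one with the larger residual sum wins.

For an input, $f^1$ wins exactly when the recorded bit is $1$. When its gate is reached, a wire has residual at most $-0.2$ if its source selected $f^1$, and residual $O(1/H)$ otherwise. So each gate computes NOR. The prediction at the validation point is then at least $0.2$ if $C$ accepts the recorded bits, and at most $-0.2$ otherwise. This proves the theorem for unsatisfiable $C$.

\medskip\noindent{\it Step 5: every bit string is recorded for some $\eta$.} Let $\alpha=r_a-r_b$, $\beta=(r_a+r_b)/2-r_c$ and $x=\alpha/\beta$. A stretch round fixes $\alpha$ and multiplies $\beta$ by $1-\eta$. A compare round with $w=a$ subtracts $\eta(3\alpha+2\beta)/4$ from $\alpha$, and half that amount from $\beta$. The case $w=b$ is symmetric. So if $\beta>0$ and $0<|x|\le1$, then a stage keeps $\beta$ positive and maps $x$ to $\mathrm{sign}(x)\Phi_\eta(|x|)$, where
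\[
\Phi_\eta(x)=(1-\eta)^{-12}\,\frac{8x-2\eta(3x+2)}{8-\eta(3x+2)}.
\]
This map does not depend on the perturbation. Since $(1-\eta)^{-12}\ge30$, we have
\begin{equation}\label{eq:horseshoe}
\Phi_\eta(0.01)<-1\quad\text{and}\quad\Phi_\eta(1)>1\qquad\text{for all }\eta\in[\tfrac14,\tfrac12].
\end{equation}

Let $x_k(\eta)$ be the value of $x$ at the start of stage $k$. Initially $\beta>0$ and $x_0=\frac14+O(H^{-2})$. Hence $x_1$ is continuous on $[\frac14,\frac12]$, with $x_1(\frac14)>1$ and $x_1(\frac12)<-1$.

Suppose that on some closed interval of learning rates, $\beta>0$ at the start of stage $k$, and $x_k$ is continuous with range containing $[-1,1]$. Then $x_k$ maps one closed subinterval onto $[0.01,1]$ and another onto $[-1,-0.01]$. Stage $k$ records $0$ throughout the first and $1$ throughout the second. By \eqref{eq:horseshoe}, both subintervals satisfy the same hypothesis for stage $k+1$. By induction, every string in $\{0,1\}^m$ is recorded on some interval of learning rates. In particular, any satisfying assignment is recorded.
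\end{proof}

\noindent Suppose that, for some efficiently samplable noise of this kind, a polynomial-time tuner finds a near-optimal learning rate with probability $2/3$ over the noise, whatever the underlying dataset. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. One admissible noise replaces each label $y$ by a random sign with mean $y$, so the theorem also covers binary classification with independent random labels. The proof further shows that $2^{\Omega(K)}$ distinct ensembles can occur on noisy data as $\eta$ varies. Output-sensitive enumeration, which \cite{BS24} use for splitting criteria, would take exponential time here.

\section{Optimal sample complexity of tuning}

We turn to the statistical question. The next theorem shows that each tree can reveal about $d\log|\cF|$ new bits of the hyperparameter, and no more.

\begin{theorem}\label{thm:sample}
Let $d\le t\le2^d-1$. The sample complexity of tuning $(\eta,\lambda)$ by ERM is
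\[
O\Big(\frac1{\epsilon^2}\Big(K(d\log|\cF|+\log K)+\log\frac1\delta\Big)\Big),
\]
for datasets of any size. Conversely, let $K\ge3$ and $\epsilon,\delta<1/128$, and let $\cF$ consist of at least $(Kd)^2$ binary features. Then, for sufficiently large datasets, every tuner needs
\[
\Omega\Big(\frac1{\epsilon^2}\Big(Kd\log|\cF|+\log\frac1\delta\Big)\Big)
\]
instances. This holds even if $V=D$ and only $\lambda$ is tuned, with $\eta\in(0,1]$ fixed arbitrarily.
\end{theorem}

\begin{proof}[Proof of the upper bound]
First suppose that $|V|=1$, so that the loss is binary. Fix $N$ instances. Consider a set of parameters on which the splits of the first $k$ trees are fixed for all the instances. The residuals still depend on $(\eta,\lambda)$ through the leaf values. By induction, on each instance $\phi_k(x)=P_x(\eta,\lambda)/Q(\lambda)$. Here $Q>0$ is the product of $|S|+\lambda$ over all leaves so far, and $P_x$ and $Q$ have degree at most $k(t+1)\le K2^d$.

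A candidate split in the next tree is specified by a path of length less than $d$ and a node function. There are at most $(2|\cF|)^d$ candidates. The whole tree is determined by the signs of their gains and of the differences between their gains. After clearing positive denominators, these are at most $p=N(2|\cF|)^{2d}$ polynomials over all instances, of degree at most $\Delta=2K2^d+6$. By Lemma \ref{lem:warren}, the next tree divides our set into at most $(4e\Delta p)^2$ parts. So do the signs of the final predictions. If the instances are shattered, then $2^N\le(4e\Delta p)^{2(K+1)}$. The VC dimension is therefore $v=O(K(d\log|\cF|+\log K))$.

In general, the loss is the expectation of the one-point loss at a uniformly random point of $V$. By Jensen's inequality and Theorem \ref{thm:vc}(i), the expected uniform deviation is still $O(\sqrt{v/N})$. McDiarmid's inequality gives the bound with probability $1-\delta$.
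\end{proof}

\begin{proof}[Proof of the lower bound]
Let $J=Kd$, and let $q\ge2$ be the largest power of two that is at most $|\cF|/J$. Then $\log q=\Omega(\log|\cF|)$. The run will consist of steps $1,\dots,J$, with each tree performing $d$ consecutive steps along one path. Steps $1,\dots,d$ have one feature each. Each of the next $m=J-d-1\ge Kd/3$ steps has $q$ features $(i,a)$, for $0\le a<q$, and extracts one base-$q$ digit. Step $J$ has two features $(J,+)$ and $(J,-)$. Unused features are identically zero.

Let $\Lambda$ be large in terms of $J$ and $q$, and put $\tau=\eta/(4\Lambda)$. We let an integer $H$ tend to infinity with everything else fixed, and $o(1)$ refers to this limit. Given digits $a_{d+1},\dots,a_{J-1}$, define $u$, $s$ and $\lambda$ by
\[
u=\sum_{d<i<J}a_iq^{-(i-d)}+\frac{q^{-m}}2,\qquad s=\frac\eta2-\tau u=\frac{\eta H}{H+\lambda}.
\]
Then $s\in[\eta/4,\eta/2]$ and $\lambda=\Theta(H)$. The digits consist of $v=m\log_2q$ bits. For each position $j\le v$ we build a dataset, independent of the digits, on which the ensemble reveals bit $j$.

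\medskip\noindent{\it Step 1: the rows.} Choose $1>\ell_1>\dots>\ell_J>1-\eta/4$. For a feature $f$ of step $i$ and a feature $g$ of a later step, define $w_{fg}\ge0$ as follows. If $f=(i,a')$ and $g=(i',a)$ are digit features, then $w_{fg}=aa'q^{-(i-d)}$. If position $j$ belongs to step $i$, and $f=(i,a')$ and $g=(J,+)$, then $w_{fg}$ is the corresponding bit of $a'$. Otherwise $w_{fg}=0$. Each row below lies only in the features named.
\begin{itemize}[nosep]
\item {\it Ballast.} There are $H^3$ rows in no feature. Their labels sum to $\theta H$, for a constant $\theta$ chosen below.
\item {\it Clocks.} For $i<J$, there are $H$ rows with label $\ell_i$ in all features of step $i$. The features $(J,\pm)$ have separate clocks of $H$ rows, with labels $\pm\ell_J$.
\item {\it Links.} Let $f$ belong to step $i$ and $g$ to a later step. If both steps are in the same tree, one row with label $2+\Lambda w_{fg}$ lies in $f$ and $g$. Otherwise $\lfloor2\Lambda w_{fg}/(\eta\ell_i)\rfloor$ rows with label $2$ lie in $f$ and $g$.
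\item {\it Inputs.} For each digit feature $(i,a)$, there are $\lfloor\Lambda a/(\tau\ell_1)\rfloor$ rows with label $2$ that lie in $(i,a)$ and in the feature of step $1$.
\item {\it Private rows.} Each feature has at least one row of its own. Their numbers are chosen so that the features of each step have equal size, and their labels are chosen below. Except in step $J$, these labels will be at least $2$.
\end{itemize}

\medskip\noindent{\it Step 2: the shape of the trees.} We claim, by induction, that step $i$ splits one of its features off the node containing the ballast, and that no other splits occur. Every set that contains the ballast has residual sum $O(H)$. So ballast leaves have value $O(H^{-2})$, and cutting a set $S$ off the ballast has gain $G(S)^2/(|S|+\lambda)+o(1)$.

A feature whose clock is present in the node with residual $r$ thus has gain $(s/\eta)Hr^2+o(H)$. A feature whose clock is absent has gain $o(H)$. The leaf of step $i<J$ has value $s\ell_i+o(1)$, so its clock drops to $(1-s)\ell_i+o(1)<\ell_J$. The steps are therefore performed in order.

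Now consider splitting the leaf $S$ of a step $i<J$, and let $\rho=G(S)/(|S|+\lambda)$. Its limit $s\ell_i/\eta$ lies in $(0,\frac12)$. A split cuts off a bounded number $h\ge1$ of non-clock rows. Each has been outside the ballast leaf in at most one earlier tree, so it has residual at least $1$. Their residual sum is thus some $\gamma\ge h$, and the gain is $-2\rho\gamma+\rho^2h+o(1)<0$. The leaf of step $J$ is at depth $d$, as is the final ballast leaf of each tree. This proves the claim for every $t\ge d$.

\medskip\noindent{\it Step 3: the digits.} When a step is reached, each of its features has lost exactly one row for each earlier step of the same tree. The features therefore still cut off sets of equal size. A constant advantage in $|G|$ then decides the winner, for large $H$.

Selecting $f$ lowers the residual sum of a later feature $g$ in the same tree by $2+\Lambda w_{fg}+o(1)$, because their link is removed from the node. For $g$ in a later tree, it lowers the sum by $\Lambda w_{fg}+O_{J,q}(1)$, because each of their links loses $s\ell_i+o(1)$. The input rows of $(i,a)$ contribute a constant plus $\Lambda au+O_{J,q}(1)$. These error terms are bounded independently of $\Lambda$, once $H$ is large. Up to $o(1)$, all other contributions are independent of $u$ and of the earlier choices.

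We can therefore choose the private labels so that, with a sufficiently large constant $c_i$ for each step,
\[
G(i,a)=H\ell_i+c_i+\Lambda\Big(a(u-X_i)-\frac{a(a+1)}2q^{-(i-d)}\Big)+O_{J,q}(1).
\]
Here $X_i$ is the base-$q$ fraction formed by the digits selected before step $i$. From $a-1$ to $a$, the bracket increases by $u-X_i-aq^{-(i-d)}$. If the earlier digits are correct, this is at least $q^{-m}/2$ for $a\le a_i$, and at most $-q^{-m}/2$ for $a>a_i$. For large $\Lambda$, step $i$ thus selects $(i,a_i)$.

In the same way, if bit $j$ equals $\chi\in\{0,1\}$, we arrange that
\[
G(J,+)=H\ell_J+c_J-\Lambda\chi+O_{J,q}(1),\qquad -G(J,-)=H\ell_J+c_J-\Lambda/2+O_{J,q}(1).
\]
So $(J,-)$ is selected exactly when $\chi=1$.

\medskip\noindent{\it Step 4: the loss.} Let $\pi_k$ be $H^2$ times the prediction on the ballast after $k$ trees. Let $A_k$ be the total residual of the clock rows in the ballast leaf of tree $k$, divided by $H$. Then
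\[
\pi_k=(1-\eta)\pi_{k-1}+\eta(\theta+A_k)+o(1).
\]
Up to $o(1)$, each $A_k$ is a fixed affine function of $s$, except that $A_K$ has the additional term $(2\chi-1)\ell_J$ from the unselected clock of step $J$. Hence, for some constant $c$,
\[
\pi_K=\big(1-(1-\eta)^K\big)\theta+c+(2\chi-1)\eta\ell_J+O_J(\tau)+o(1).
\]
Choose $\theta$ so that the first two terms cancel. For large $\Lambda$ and $H$, the prediction on the ballast has sign $2\chi-1$.

For $\sigma=\pm1$, define $D_{j,\sigma}$ by giving label $\sigma$ to all ballast rows but one, and using the last label to make their sum $\theta H$. The runs on $D_{j,+}$ and $D_{j,-}$ coincide for all hyperparameters. So any hyperparameter defines a function $h:\{1,\dots,v\}\to\{\pm1\}$, where $h(j)$ is the sign of the prediction on the ballast, with zero counted as $+1$. The ballast is a $1-o(1)$ fraction of the rows. The loss on $D_{j,\sigma}$ is therefore at least $\I[h(j)\ne\sigma]-o(1)$, uniformly in the hyperparameter. We have also shown that for every function $h$, some $\lambda$ has loss at most $\I[h(j)\ne\sigma]+o(1)$ on all these datasets.

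For large $H$, a tuner with excess loss $\epsilon$ thus gives an agnostic learner with excess error $2\epsilon$ for the class of all functions on $v=\Omega(Kd\log|\cF|)$ points. Theorem \ref{thm:vc}(ii) completes the proof.
\end{proof}

\section{Efficient tuning with the Bayesian bootstrap}

Boosting is often run on a random subsample of the rows in each round \cite{Fri02}. A continuous counterpart is the Bayesian bootstrap \cite{Rub81}, which we use in unnormalized form. In each round, every row receives an independent exponential weight of mean $1$ that multiplies its gradient and its second derivative. The weights are used both in the gains and in the leaf values. Although $\lambda$ itself is not perturbed, the expected loss becomes a Lipschitz function of $\ln\lambda$.

\begin{theorem}\label{thm:bootstrap}
Fix $\eta,t,d$, any twice differentiable convex training loss, and any evaluation loss with values in $[0,1]$. On every instance with at most $n$ training rows, the expected loss $\bar L$ under the Bayesian bootstrap satisfies
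\[
|\bar L(\lambda)-\bar L(\lambda')|\le\tfrac12\sqrt{nK}\,|\ln\lambda-\ln\lambda'|\qquad\text{for all }\lambda,\lambda'>0.
\]
Consequently, $\lambda$ can be tuned over $[\lambda_0,\lambda_1]\subset(0,\infty)$ from $N=O(\log(B/\delta)/\epsilon^2)$ instances and $NB$ training runs, where $B=2+\lceil\sqrt{nK}\ln(\lambda_1/\lambda_0)/\epsilon\rceil$.
\end{theorem}

\begin{proof}
Suppose there are exactly $n$ rows. Divide the regularizer and all the weights by $\lambda$. This preserves every leaf value and multiplies all gains by the same positive factor, so the ensemble is unchanged. Hence $\bar L(\lambda)=\bbE\Psi(\omega)$, where $\omega$ consists of $nK$ independent exponential variables of rate $\lambda$, and the function $\Psi\in[0,1]$ does not depend on $\lambda$. Differentiating the density gives
\[
\frac{d\bar L}{d\ln\lambda}=\bbE\Big[\big(\Psi(\omega)-\tfrac12\big)\sum_i(1-\lambda\omega_i)\Big],
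\]
since the sum has mean zero. The sum has variance $nK$, so the Cauchy--Schwarz inequality gives the Lipschitz bound.

A geometric grid of $B$ points therefore contains an $\epsilon/2$-optimal value. Train once for each grid point and each instance, and return the grid point with the least average loss. By Hoeffding's inequality and a union bound, all $B$ averages are within $\epsilon/4$ of their means with probability $1-\delta$.
\end{proof}

\noindent The benchmark in this theorem is the best $\lambda$ for the randomized algorithm. By Corollary \ref{cor:hard}, one cannot expect to find the best $\lambda$ for the deterministic algorithm in this way.

\section{Conclusion}

One real hyperparameter of gradient boosting can encode an arbitrary NP search problem. Tuning it is hard on a single binary dataset, and tuning the learning rate remains hard under heavy label noise. Statistically, the hyperparameter behaves like $\Theta(Kd\log|\cF|)$ free bits. Random row weights, redrawn in every round, make the regularization strength easy to tune in both senses.

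Our lower bounds use adversarial features and exact arithmetic, and the good hyperparameters occupy exponentially short intervals. They limit the guarantees that a tuner can offer, but they do not show that typical loss curves are rough. Three questions remain. Does hardness persist when entire rows, and not only their labels, are sampled independently? Can stumps be tuned efficiently under label noise? How does the sample complexity depend on $n$ when the datasets are small?

\begin{thebibliography}{BNVW17}\small

\bibitem[AB99]{AB99} M.~Anthony and P.~Bartlett. {\em Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem[Bal20]{Bal20} M.-F.~Balcan. Data-driven algorithm design. In {\em Beyond the Worst-Case Analysis of Algorithms}. Cambridge University Press, 2020.

\bibitem[BMM98]{BMM98} P.~Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. {\em Neural Computation}, 10(8), 1998.

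\bibitem[BNVW17]{BNVW17} M.-F.~Balcan, V.~Nagarajan, E.~Vitercik, and C.~White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. In {\em COLT}, 2017.

\bibitem[BS24]{BS24} M.-F.~Balcan and D.~Sharma. Learning accurate and interpretable tree-based models. arXiv:2405.15911, 2024.

\bibitem[CG16]{CG16} T.~Chen and C.~Guestrin. XGBoost: A scalable tree boosting system. In {\em KDD}, 2016.

\bibitem[CRW19]{CRW19} V.~Chatziafratis, T.~Roughgarden, and J.~R.~Wang. On the computational power of online gradient descent. In {\em COLT}, 2019.

\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. {\em Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[DMA97]{DMA97} G.~Davis, S.~Mallat, and M.~Avellaneda. Adaptive greedy approximations. {\em Constructive Approximation}, 13, 1997.

\bibitem[DS15]{DS15} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. In {\em SODA}, 2015.

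\bibitem[Fri01]{Fri01} J.~Friedman. Greedy function approximation: A gradient boosting machine. {\em Annals of Statistics}, 29(5), 2001.

\bibitem[Fri02]{Fri02} J.~Friedman. Stochastic gradient boosting. {\em Computational Statistics \& Data Analysis}, 38(4), 2002.

\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. {\em Machine Learning}, 18, 1995.

\bibitem[GOV22]{GOV22} L.~Grinsztajn, E.~Oyallon, and G.~Varoquaux. Why do tree-based models still outperform deep learning on typical tabular data? In {\em NeurIPS}, 2022.

\bibitem[GR16]{GR16} R.~Gupta and T.~Roughgarden. A PAC approach to application-specific algorithm selection. In {\em ITCS}, 2016.

\bibitem[IP01]{IP01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. {\em Journal of Computer and System Sciences}, 62(2), 2001.

\bibitem[KS26]{KS26} F.~J.~Koster and F.~Sigrist. Selecting hyperparameters for tree-boosting. arXiv:2602.05786, 2026.

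\bibitem[MZ93]{MZ93} S.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. {\em IEEE Transactions on Signal Processing}, 41(12), 1993.

\bibitem[NN26]{NN26} A.~T.~Nguyen and V.~A.~Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

\bibitem[Rub81]{Rub81} D.~Rubin. The Bayesian bootstrap. {\em Annals of Statistics}, 9(1), 1981.

\bibitem[Sha26]{Sha26} D.~Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

\bibitem[ST04]{ST04} D.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. {\em Journal of the ACM}, 51(3), 2004.

\bibitem[Tel16]{Tel16} M.~Telgarsky. Benefits of depth in neural networks. In {\em COLT}, 2016.

\bibitem[War68]{War68} H.~Warren. Lower bounds for approximation by nonlinear manifolds. {\em Transactions of the American Mathematical Society}, 133, 1968.

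\end{thebibliography}
\end{document}
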